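# Nearly Optimal Private Online Learning Beyond Regret: Approachability and Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner often has to meet many objectives at once, such as being unbiased on each of many subpopulations. Blackwell's approachability theorem says when this is possible. We determine what it costs under $(\epsilon,\delta)$-differential privacy, for $T$ records fixed in advance, finite action and outcome sets, $\epsilon\le1$ and $\delta\le T^{-2}$.

With $p\ge4$ objectives, outcome set $Y$ and $\delta>0$, the optimal expected error in the worst approachable game is $\min\{T,\ d^{1/4}\sqrt{T/\epsilon}\}$, where $d=\min\{p,\log_2|Y|\}$, up to factors polylogarithmic in $p$, $T$ and $1/\delta$. The main algorithm is a black-box reduction to private prediction from experts against an oblivious adversary. For Euclidean payoffs in dimension $p\ge2$ we find the worst-case rate up to constants. For $\delta=0$ it is $\min\{T,\sqrt{pT/\epsilon}\}$.

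Thus privacy multiplies the error of approachability even in the plane, where it only adds to regret. Smooth calibration of binary forecasts lies between the two: its optimal expected error is $\min\{T,\sqrt T+T^{1/3}\epsilon^{-2/3}\}$, up to one logarithmic factor.

## 1 Introduction

An online learner publishes a new model after every user, so one user's record can influence all later outputs. Smith and Thakurta [ST13] controlled this leakage for convex costs on $\mathbb R^p$ by summing gradients in a noisy binary tree. With the regularizer tuned, their analysis gives regret $\tilde O(\sqrt{pT/\epsilon})$, so privacy multiplies the nonprivate rate. Later work showed that, for costs fixed in advance and fixed dimension, the price is only additive: the optimal regret is $\tilde\Theta(\sqrt T+1/\epsilon)$ [AS17, AFK+26].

Regret is only one of the guarantees asked of online learners. Others are calibration, unbiasedness on many groups, and low regret within each group. All are instances of Blackwell approachability [Bla56], which without privacy is equivalent to regret minimization [ABH11]. It is natural to expect the additive price to carry over.

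We show that it does not. For approachability, the multiplicative rate of [ST13] is optimal up to its logarithms, even on data fixed in advance. We also show that the polynomial dependence on the number of objectives can be removed when the outcome set is small.

**Online learning with many objectives.** A *game* has an arbitrary context set $\Xi$, a finite action set $A$, a finite outcome set $Y$ with $|Y|\ge2$, and a payoff $u:\Xi\times A\times Y\to\mathbb R^p$. We extend $u$ linearly to distributions on $A$ and $Y$.

In round $t$ the learner publishes a policy $h_t:\Xi\to\Delta(A)$ and then receives a record $(\xi_t,y_t)$. For a set of tests $\mathcal K\subseteq\mathbb R^p$, its error is

$$\mathrm{Err}(T)=\max_{\theta\in\mathcal K}\Big\langle\theta,\ \sum_{t=1}^T u(\xi_t,h_t(\xi_t),y_t)\Big\rangle .$$

We study two settings.

- **Multi-objective:** $\|u\|_\infty\le1$ and $\mathcal K=\mathrm{conv}\{0,e_1,\dots,e_p\}$. The error is the largest cumulative violation among the $p$ objectives, or zero if none is violated.
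- **Euclidean:** $\|u\|_2\le1$ and $\mathcal K$ is a closed convex subset of the unit ball containing $0$. This includes the distance from the cumulative payoff to any closed convex cone.

**Definition 1 (Blackwell's condition).** A game is *approachable* if for every $\xi$ and $q\in\Delta(Y)$ there is a *response* $\rho(\xi,q)\in\Delta(A)$ such that $\langle\theta,u(\xi,\rho(\xi,q),q)\rangle\le0$ for all $\theta\in\mathcal K$.

Without privacy, this condition permits error $\tilde O(\sqrt T)$, and its failure forces linear error.

**Definition 2 (Differential privacy).** A learner is $(\epsilon,\delta)$-private if, for any two record sequences $Z,Z'$ that differ in one record and any event $S$,

$$\Pr_Z[(h_1,\dots,h_T)\in S]\le e^\epsilon\Pr_{Z'}[(h_1,\dots,h_T)\in S]+\delta .$$

When $\delta=0$ we call it $\epsilon$-private.

Throughout, $T\ge2$, $0<\epsilon\le1$ and $0\le\delta\le T^{-2}$. Records are fixed in advance, that is, the adversary is oblivious. We write $\ell=\log(1/\delta)\in(1,\infty]$ and

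$$D(p)=\frac{\sqrt{p\,\min\{p,\ell\}}}{\epsilon}.$$

A tilde hides factors polylogarithmic in $p$, $T$ and, when $\delta>0$, $1/\delta$.

### 1.1 Our Results

The *optimal error* of a game is the smallest bound on $\mathbb E[\mathrm{Err}(T)]$ that an $(\epsilon,\delta)$-private learner can guarantee on every record sequence.

**Theorem 1 (Many objectives).** *Let $\delta>0$, $p\ge4$ and $d=\min\{p,\log_2|Y|\}$. The worst-case optimal error over approachable multi-objective games with $p$ objectives and $|Y|$ outcomes is*

$$\tilde\Theta\Big(\min\big\{T,\ d^{1/4}\sqrt{T/\epsilon}\big\}\Big).$$

**Theorem 2 (Euclidean payoffs).** *Let $p\ge2$. The worst-case optimal error over approachable Euclidean games in $\mathbb R^p$ is $\Theta\big(\min\{T,\sqrt{T\,D(p)}\}\big)$, with absolute constants.*

For outcomes $y_t\in\{0,1\}$ and forecasts $x_t\in[0,1]$, the *smooth calibration error* [KF08, QZ24] is

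$$\mathrm{smCE}(T)=\sup_f\sum_{t=1}^Tf(x_t)(y_t-x_t),$$

where $f$ ranges over the $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$.

**Theorem 3 (Calibration).** *There is an $\epsilon$-private forecaster with $\mathbb E[\mathrm{smCE}(T)]=O(\sqrt T+T^{1/3}\epsilon^{-2/3}\log T)$ on every sequence. Every $(\epsilon,\delta)$-private forecaster has $\mathbb E[\mathrm{smCE}(T)]=\Omega(\min\{T,\sqrt T+T^{1/3}\epsilon^{-2/3}\})$ on some sequence.*

Privacy therefore separates three problems that share the nonprivate rate $\sqrt T$.

| Problem | Optimal private rate | At $\epsilon=T^{-1/2}$ | Source |
|---|---|---|---|
| Regret with $p$ experts | $\sqrt T+1/\epsilon$ | $T^{1/2}$ | [AFK+26] |
| Smooth calibration | $\sqrt T+T^{1/3}\epsilon^{-2/3}$ | $T^{2/3}$ | Theorem 3 |
| Worst game with $p\ge4$ objectives and two outcomes | $\sqrt{T/\epsilon}$ | $T^{3/4}$ | Theorem 1 |

*Table 1: Rates against an oblivious adversary, for $0<\delta\le T^{-2}$ and $\epsilon\ge1/T$, with logarithmic factors omitted.*

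### 1.2 Related Work

Private online learning began with [DNPR10, JKT12, ST13]. Under approximate privacy, tree-based learners have regret $\tilde O(p^{1/4}\sqrt{T/\epsilon})$ [KMS+21]. Inserting them into the reduction of [ABH11] gives error polynomial in $p$.

That reduction feeds the learner payoffs that depend on its own outputs, so the additive guarantees of [AS17, AFK+26] do not apply. Learners for general adaptive adversaries are much weaker. With $2T$ experts their regret is linear under pure privacy with $\epsilon\le1/10$, and under approximate privacy with small $\delta$ once $\epsilon$ is slightly below $T^{-1/2}$ [AFKT23]. We know of no earlier minimax analysis of private approachability or private online calibration.

The rate in Theorem 1 has the form known for offline query release [HR10, BUV14], a problem also studied for growing databases [CKLT18]. Those lower bounds need a number of queries that grows with the data size. Ours needs only $4d$ objectives.

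Algorithm 1 combines three existing ideas: the loop of private multiplicative weights [HR10], a no-regret procedure run across weak learners as in online boosting [BCHM20], and response-based approachability [BS15]. Algorithm 2 is the reduction of [ABH11] with standard batching (see, e.g., [ART25]), so the new part of Theorem 2 is its lower bound. Our lower bounds use a hidden martingale, as in repeated games with incomplete information [AM95], together with fingerprinting [BUV14, SU16, SU17].

## 2 Private Approachability: Many Objectives

### 2.1 A Cascade of Private Learners

The usual reduction asks one experts algorithm which objective is most violated, responds to it, and feeds the resulting payoff back. The algorithm's noise then affects its own inputs.

We break this loop by using $k$ copies of the experts algorithm. Copy $i$ searches for violations in a policy built only from the outputs of copies $1,\dots,i-1$, so it faces an oblivious adversary. The policy can no longer respond to the objective that copy $i$ selects. We compensate by running exponential weights over the *outcomes* along the cascade, separately for each round and context.

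Add a dummy objective $u_0\equiv0$. Let $\mathcal B$ be an algorithm that in each round selects an expert in $\{0,\dots,p\}$ and then receives a gain vector in $[-1,1]^{p+1}$. Assume that $\mathcal B$ is $\epsilon_0$-private with respect to changing one gain vector. Assume also that its expected regret is at most $R$ on every fixed gain sequence.

---

**Algorithm 1** Private Cascade

**Input:** response $\rho$, experts algorithm $\mathcal B$, number of copies $k$.

1. Start independent copies $\mathcal B_1,\dots,\mathcal B_k$. Set $\beta=\sqrt{2\log|Y|/k}$.
2. In each round $t$, execute Steps 3 to 6.
3. Receive an expert $j_t^i$ from each $\mathcal B_i$.
4. These indices define policies $x_t^1,\dots,x_t^k$. Given a context $\xi$, let $q^1$ be uniform on $Y$, and for $i=1,\dots,k$ put
$$x_t^i(\xi)=\rho(\xi,q^i),\qquad q^{i+1}(y)\propto q^i(y)\exp\big(\beta\,u_{j_t^i}(\xi,x_t^i(\xi),y)\big).$$
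5. **Output** $h_t=\frac1k\sum_ix_t^i$, represented by the $k$ indices.
6. Receive $(\xi_t,y_t)$. Give $\mathcal B_i$ the gains $g_t^i(j)=u_j(\xi_t,x_t^i(\xi_t),y_t)$ for $j=0,\dots,p$.

---

Evaluating $h_t$ at a context takes $k$ calls to $\rho$ and $O(k|Y|)$ further operations.

### 2.2 Privacy and Utility Guarantees

**Theorem 4 (Privacy guarantee).** *Algorithm 1 is $\epsilon$-private if $\epsilon_0=\epsilon/k$. For $\delta>0$, it is $(\epsilon,\delta)$-private if $\epsilon_0=\epsilon/\sqrt{8k\ell}$.*

**Theorem 5 (Error guarantee).** *In every approachable multi-objective game and on every fixed record sequence, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Err}(T)]\le R+T\sqrt{2\log|Y|/k}.$$

The proofs are in Appendix A. For $\mathcal B$ we use the following result, with gains rescaled from $[0,1]$.

**Fact 6 ([AFK+26, Theorems 3 and 5]).** *For $0<\epsilon_0\le1$ there is an efficient $\epsilon_0$-private experts algorithm with $R\le(\sqrt T+1/\epsilon_0)\,\mathrm{polylog}(p,T)$.*

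**Corollary 7.** *Every approachable multi-objective game has an $(\epsilon,\delta)$-private learner, for $\delta>0$, with expected error*

$$\tilde O\big((\log|Y|)^{1/4}\sqrt{T/\epsilon}\big).$$

*It also has an $\epsilon$-private learner with expected error $\tilde O\big(T^{2/3}(\log|Y|/\epsilon)^{1/3}\big)$.*

*Proof.* Combine Theorems 4 and 5 with Fact 6. Take $k=\lceil\epsilon T\sqrt{\log|Y|/\ell}\,\rceil$ in the first case and $k=\lceil(\epsilon T)^{2/3}(\log|Y|)^{1/3}\rceil$ in the second. If the quantity being rounded is below $1$, the claim follows from $\mathrm{Err}(T)\le T$. $\square$

### 2.3 Applications

Let $Y=\{0,1\}$, let $\delta>0$, and let $\mathcal G$ be a finite class of groups $g:\Xi\to[0,1]$. The following games are standard [GJN+22, LNPR22]. In each, Corollary 7 gives expected error $\tilde O(\sqrt{T/\epsilon})$, polylogarithmic in the number of objectives. Both contexts and labels are protected.

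- **Multiaccuracy.** Take $A=\{0,1\}$ and the objectives $\pm g(\xi)(y-a)$. The response to $q$ is $q$.
- **Multicalibration on a grid.** Take $A=\{0,\frac1m,\dots,1\}$ and the objectives $\frac12g(\xi)\mathbf 1[a=v]\big(\pm(y-v)-\frac1{2m}\big)$ for $v\in A$. The response is the grid point nearest to the mean of $q$.
- **Regret within every group.** For a loss $c:A\times Y\to[0,1]$ and a finite class of predictors $\pi:\Xi\to A$, take the objectives $g(\xi)\big(c(a,y)-c(\pi(\xi),y)\big)$. The response minimizes the expected loss under $q$.

For multiaccuracy, Theorem 9 below gives a matching lower bound with only two groups, namely $1$ and $(1+\xi)/2$ on $\Xi=[-1,1]$.

## 3 Private Approachability: Few Objectives

### 3.1 A Batched Algorithm

In this section $\|\cdot\|$ is the payoff norm of either setting. There is a deterministic online linear optimizer on $\mathcal K$, with step size $\eta$, whose iterates $\theta_s$ satisfy

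$$\max_{\theta\in\mathcal K}\sum_s\langle\theta-\theta_s,v_s\rangle\le\frac B\eta+\frac\eta2\sum_s\|v_s\|^2\tag{1}$$

for all input vectors $v_s$. In the Euclidean setting it is projected gradient ascent from $0$, with $B=1/2$. In the multi-objective setting it is exponential weights, with $B=\log(p+1)$.

---

**Algorithm 2** Private Batched Approachability

**Input:** a mean-zero noise distribution and a number $\nu\ge1$ with $\mathbb E\|n\|^2\le\nu^2$.

1. Set $b=\lceil\nu\rceil$ and $\eta=\sqrt{2B/(5Tb)}$.
2. For each batch $s$ of $b$ consecutive rounds, execute Steps 3 and 4.
3. Receive $\theta_s$ from the optimizer. Throughout the batch, **output** the policy that maps $\xi$ to the least-norm $x\in\Delta(A)$ with $\max_y\langle\theta_s,u(\xi,x,y)\rangle\le0$.
4. Give the optimizer $G_s+n_s$, where $G_s$ is the total payoff of the batch and $n_s$ is fresh noise.

---

The action in Step 3 exists by Definition 1 and the minimax theorem.

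**Theorem 8 (Privacy and error guarantees).** *In every approachable game, Algorithm 2 has expected error at most $9\sqrt{BT\nu}$. It can be made $\epsilon$-private with $\nu=O(p/\epsilon)$. For $\delta>0$, it can be made $(\epsilon,\delta)$-private with $\nu=O(\sqrt{p\ell}/\epsilon)$ in the Euclidean setting and $\nu=O(\sqrt{p\ell\log(2p)}/\epsilon)$ in the multi-objective setting.*

### 3.2 A Matching Lower Bound

Fix $d\ge1$, and let $\Xi=[-1,1]^d$ and $A=Y=\{\pm1\}^d$. Write $x_t$ for the mean of $h_t(\xi_t)$ and $r_t=(y_t-x_t)/2$ for the residual. The learner must keep the residuals uncorrelated with a constant and with the context. With $\circ$ denoting the coordinatewise product, define

$$W=\frac1{2d}\Big\|\sum_{t=1}^T(r_t,\ \xi_t\circ r_t)\Big\|_1 .$$

**Theorem 9 (Lower bound).** *For every $(\epsilon,\delta)$-private learner there is a fixed record sequence on which*

$$\mathbb E[W]=\Omega\big(\min\{T,\sqrt{T\,D(d)}\}\big).$$

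*This holds even if privacy is required only when an outcome changes.*

Theorems 8 and 9 are proved in Appendices B and C.

*Proof of Theorems 1 and 2.* The upper bounds follow from Corollary 7, Theorem 8 and $\mathrm{Err}(T)\le T$.

For the lower bounds, note that the response $\rho(\xi,q)=q$ makes the expected residual zero. Both games below are therefore approachable.

In the multi-objective setting, take as objectives the $2d$ coordinates of $(r,\xi\circ r)$ and their negatives. In the Euclidean setting, take $u=(r,\xi\circ r)/\sqrt{2d}$ and let $\mathcal K$ be the unit ball. In both cases $\mathrm{Err}(T)\ge W$.

Apply Theorem 9 in dimension $\min\{\lfloor p/4\rfloor,\lfloor\log_2|Y|\rfloor\}$ for the first game and $\lfloor p/2\rfloor$ for the second. Pad with zero coordinates and duplicate outcomes as needed. $\square$

The lower bound also has a consequence in the model of [ST13]. *Gradient equilibrium* asks that the gradients at the played points sum to nearly zero [AJT25]. Without privacy it is equivalent to approachability [LHJT26].

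**Corollary 10.** *Consider the logistic costs $f_t(w)=\log(1+e^{-y_t\langle w,(1,\xi_t)\rangle})$ on $\mathbb R^2$, with $\xi_t\in[-1,1]$ and $y_t=\pm1$. Gradient descent guarantees $\|\sum_t\nabla f_t(w_t)\|_2\le2\sqrt T$. For every $(\epsilon,\delta)$-private learner, some fixed sequence makes the expectation of this norm $\Omega(\min\{T,\sqrt{T/\epsilon}\})$.*

*Proof.* We have $-\langle w,\nabla f_t(w)\rangle\le1$ and $\|\nabla f_t\|_2^2\le2$. With unit steps from $w_1=0$, each round increases $\|w_t\|_2^2$ by at most $4$, and $\sum_t\nabla f_t(w_t)=-w_{T+1}$.

For the lower bound, put $x_t=\tanh(\langle w_t,(1,\xi_t)\rangle/2)$. Then $\nabla f_t(w_t)=-(r_t,\xi_tr_t)$, and Theorem 9 applies with $d=1$. $\square$

## 4 Private Calibration

Our forecaster is a noisy moving average. It uses tree aggregation [DNPR10, CSS11], padded as in [AS17] so that the noise has the same law in every round. Unlike the algorithm of [ST13], it updates its state with the *noise-averaged* forecast. The state therefore does not depend on the tree noise.

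Let $\Pi$ be the projection onto $[0,1]$, and let $L$ be the smallest power of two with

$$L\ge\max\big\{\sqrt T,\ 3\log_2(2T)\,(T/\epsilon^2)^{1/3}\big\}.$$

---

**Algorithm 3** Private Moving-Average Forecaster

**Input:** horizon $T$, privacy parameter $\epsilon$.

1. Set $\eta=1/L$, $J=1+\log_2L$, $\lambda=3\eta J/\epsilon$ and $z_1=1/2$.
2. Split time into windows of $L$ rounds. For each dyadic interval $I$ of each window, draw an independent Laplace variable $\zeta_I$ of scale $\lambda$. Put $n_t=\sum_{I\ni t}\zeta_I$.
3. Let $m(z)=\mathbb E[\Pi(z+n)]$, where $n$ is a sum of $J$ independent Laplace variables of scale $\lambda$.
4. In round $t$, **output** $x_t=\Pi(z_t+n_t)$. Receive $y_t$ and put $z_t^+=z_t+\eta(y_t-m(z_t))$.
5. Put $z_{t+1}=z_t^++\zeta'_t$. Here $\zeta'_t$ is a fresh Laplace variable of scale $\lambda$ if $t$ ends a window, and $0$ otherwise.

---

**Theorem 11 (Privacy and calibration guarantees).** *Algorithm 3 is $\epsilon$-private, and $\mathbb E[\mathrm{smCE}(T)]\le14L$ on every fixed sequence.*

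Appendix D proves this theorem and the lower bound in Theorem 3. The $\sqrt T$ term of that lower bound does not involve privacy. We include it because the same argument gives it, and claim no priority for it.

## 5 Open Questions

For $\delta=0$, two outcomes and many objectives, our bounds do not match: the error lies between $\sqrt{T/\epsilon}$ and $\tilde O(T^{2/3}\epsilon^{-1/3})$. Which is correct?

Corollary 7 assumes an oblivious adversary. Does it extend to adaptive adversaries when the outcome set is small?

Theorems 1 and 2 concern the worst game, and our hard game has infinitely many contexts. Is the price of privacy additive in every fixed game with finitely many contexts?

## A Privacy and Utility Guarantees of the Private Cascade (Algorithm 1)

### A.1 Privacy guarantee

*Proof of Theorem 4.* The gains of $\mathcal B_i$ are determined by the records and the outputs of $\mathcal B_1,\dots,\mathcal B_{i-1}$. On a fixed record sequence we may therefore run $\mathcal B_1$ for all $T$ rounds, then $\mathcal B_2$, and so on, without changing the joint law of the outputs.

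Fix all outputs of the first $i-1$ copies. The policies $x_t^i$ are then fixed, so changing record $t$ changes only the gain vector $g_t^i$. Hence the outputs form a $k$-fold adaptive composition of $\epsilon_0$-private mechanisms.

Such a composition is $k\epsilon_0$-private. By [DR14, Theorem 3.20] it is also $(\epsilon',\delta)$-private for

$$\epsilon'=\epsilon_0\sqrt{2k\ell}+k\epsilon_0(e^{\epsilon_0}-1).$$

For $\epsilon_0=\epsilon/\sqrt{8k\ell}$ this gives $\epsilon'\le\epsilon/2+\epsilon^2/(4\ell)\le\epsilon$. The published policies are functions of the selected indices, so they inherit these guarantees. $\square$

### A.2 Error guarantee

*Proof of Theorem 5.* The argument has two stages. Lemma 12 shows that the selected objectives have small total gain in each round, whatever the record. We then compare the selected objectives with the worst one.

**Lemma 12.** *For every round $t$, context $\xi$ and outcome $y$,*

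$$\sum_{i=1}^ku_{j_t^i}(\xi,x_t^i(\xi),y)\le\sqrt{2k\log|Y|}.$$

*Proof.* Write $\psi_i(y)\in[-1,1]$ for the $i$-th summand. Since $x_t^i(\xi)$ is the response to $q^i$, we have $\mathbb E_{q^i}[\psi_i]\le0$, whichever index $j_t^i$ was selected. Hoeffding's lemma gives $\mathbb E_{q^i}[e^{\beta\psi_i}]\le e^{\beta^2/2}$. By the update rule for $q^i$,

$$\frac1{|Y|}\sum_{y'\in Y}e^{\beta\sum_i\psi_i(y')}=\prod_{i=1}^k\mathbb E_{q^i}[e^{\beta\psi_i}]\le e^{k\beta^2/2}.$$

Keeping only the term $y'=y$ yields $\sum_i\psi_i(y)\le\log|Y|/\beta+k\beta/2$, which is the claim. $\square$

Let $\mathrm{Reg}_i=\max_j\sum_tg_t^i(j)-\sum_tg_t^i(j_t^i)$. Payoffs are linear in the policy, so

$$\mathrm{Err}(T)=\max_{0\le j\le p}\frac1k\sum_{i,t}g_t^i(j)\le\frac1k\sum_i\mathrm{Reg}_i+\frac1k\sum_t\sum_ig_t^i(j_t^i).$$

By Lemma 12 the last term is at most $T\sqrt{2\log|Y|/k}$.

Now condition on the coins of $\mathcal B_1,\dots,\mathcal B_{i-1}$. This fixes the entire gain sequence of $\mathcal B_i$ and leaves the distribution of its own coins unchanged. Hence $\mathbb E[\mathrm{Reg}_i]\le R$ for each $i$. $\square$

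## B Privacy and Utility Guarantees of the Batched Algorithm (Algorithm 2)

*Proof of Theorem 8.* **Privacy.** Given the earlier noisy sums, changing one record changes only the sum $G_s$ of its own batch, and by at most $2$ in norm. It suffices to release this one sum privately.

Noise with density proportional to $e^{-\epsilon\|n\|/2}$ gives $\epsilon$-privacy. Its norm has a Gamma distribution with shape $p$ and scale $2/\epsilon$, so $\mathbb E\|n\|^2=4p(p+1)/\epsilon^2$.

For $\delta>0$, Gaussian noise with standard deviation $O(\Delta_2\sqrt\ell/\epsilon)$ per coordinate gives $(\epsilon,\delta)$-privacy, where $\Delta_2$ is the Euclidean sensitivity [DR14, Theorem A.1]. Here $\Delta_2\le2$ in the Euclidean setting and $\Delta_2\le2\sqrt p$ in the multi-objective setting. These choices give the stated values of $\nu$.

**Error.** If $b>T$ the bound exceeds $T$, so assume $b\le T$. There are then at most $2T/b$ batches.

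Step 3 ensures $\langle\theta_s,G_s\rangle\le0$, and fresh noise has $\mathbb E\langle\theta_s,n_s\rangle=0$. So (1) gives

$$\mathbb E\max_{\theta\in\mathcal K}\Big\langle\theta,\sum_s(G_s+n_s)\Big\rangle\le\frac B\eta+\frac\eta2\cdot\frac{2T}b\,(2b^2+2\nu^2).$$

Applying (1) to a second optimizer, run on the vectors $-n_s$, gives

$$\mathbb E\max_{\theta\in\mathcal K}\Big\langle\theta,-\sum_sn_s\Big\rangle\le\frac B\eta+\frac\eta2\cdot\frac{2T}b\,\nu^2 .$$

Add the two bounds and use $\nu\le b\le2\nu$:

$$\mathbb E[\mathrm{Err}(T)]\le\frac{2B}\eta+5\eta Tb=2\sqrt{10BTb}\le9\sqrt{BT\nu}.\qquad\square$$

## C Lower Bound for Private Approachability

*Proof of Theorem 9.* Put $c_0=10^{-5}$ and $\tau=\max\{1,\lfloor c_0\min\{T,D(d)\}\rfloor\}$. We proceed in three stages.

1. We build a block of $\tau$ outcomes whose mean cannot be estimated privately.
2. We let the contexts follow a random walk driven by the block means.
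3. We use the endpoint of the walk as a test that collects the error of every block.

The first stage is a fingerprinting argument in the style of [SU16, SU17].

**Lemma 13.** *There is a joint law of $\mu$, uniform on $[-1,1]^d$, and $y_1,\dots,y_\tau\in\{\pm1\}^d$, with $\mathbb E[y_s\mid\mu]=\mu$, that has the following property. Every $(\epsilon,\delta)$-private map from $(y_1,\dots,y_{\tau-1})$ to $x\in[-1,1]^d$ satisfies $\mathbb E\langle\mu,x\rangle\le d/9$.*

*Proof.* By a *sample* we mean a vector in $\{\pm1\}^d$ whose coordinates, given $\mu$, are independent with mean $\mu$. If $\tau=1$, take one sample. Then $x$ is independent of $\mu$ and the expectation is zero. So assume $\tau\le c_0\min\{T,D(d)\}$.

*Case $d\le900$.* Take independent samples. Changing one input changes the law of $x$ by at most $\epsilon+\delta$ in total variation. On any fixed input, $\mathbb E\langle\mu,x\rangle=0$. Since $D(d)\le900/\epsilon$, comparison with a fixed input gives

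$$\mathbb E\langle\mu,x\rangle\le2d\tau(\epsilon+\delta)\le1802\,c_0d\le d/9.$$

*Case $d>900$.* Let $\alpha=\max\{1,\min\{d,\ell\}/900\}$. Then $1\le\alpha\le d/900$ and $D(d)\le30\sqrt{d\alpha}/\epsilon$. Put

$$g=\lceil\alpha/\epsilon\rceil,\qquad n=\lceil\tau/g\rceil\le1+30c_0\sqrt{d/\alpha}.$$

Draw independent samples $v_1,\dots,v_n$ and set $y_s=v_{\lceil s/g\rceil}$.

By group privacy, $x$ is $(2\alpha,\delta')$-private in each $v_i$, where $\delta'=\min\{g,\tau\}e^{2\alpha}\delta$. If $\delta>0$, then $2\alpha\le2+\ell/2$, so $e^{2\alpha}\delta\le e^2\sqrt\delta\le e^2/T$. Since $n\min\{g,\tau\}\le2\tau$, we have $n\delta'\le15c_0$. This also holds when $\delta=0$.

Under the uniform prior, $\mathbb E[\mu\mid v_1,\dots,v_n]=\sum_iv_i/(n+2)$. The output $x$ depends on $\mu$ only through the samples, so

$$2\,\mathbb E\langle\mu,x\rangle=\sum_{i=1}^n\mathbb E\langle v_i-\mu,x\rangle.\tag{2}$$

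Let $x'$ be the output when $v_i$ is replaced by a fixed vector. Given $\mu$, it is independent of $v_i$. Hoeffding's inequality gives $\Pr[\langle v_i-\mu,x'\rangle>s]\le e^{-s^2/(2d)}$. Applying privacy conditionally on $\mu$ and the samples, we get

$$\Pr[\langle v_i-\mu,x\rangle>s]\le e^{2\alpha-s^2/(2d)}+\delta'.$$

Integrate over $0\le s\le2d$, bounding the probability by $1$ for $s\le2\sqrt{d\alpha}$. This gives

$$\mathbb E\langle v_i-\mu,x\rangle\le2\sqrt{d\alpha}+\tfrac12\sqrt{d/\alpha}+2d\delta'\le\tfrac52\sqrt{d\alpha}+2d\delta'.$$

By (2), $\mathbb E\langle\mu,x\rangle\le\frac54n\sqrt{d\alpha}+dn\delta'\le(\frac1{24}+53c_0)d\le d/9$. $\square$

**The contexts.** Let $K=\lfloor T/\tau\rfloor$ and $\gamma=1/(2\sqrt K)$. Draw $K$ independent blocks from Lemma 13, with means $\mu_1,\dots,\mu_K$. Define $c_1=0$ and

$$c_{\kappa+1}=c_\kappa+\gamma\,M_\kappa\circ\mu_\kappa,\qquad M_{\kappa,j}=\mathbf 1\big[|c_{\kappa,j}|\le\tfrac12\big].$$

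This is a martingale in $[-1,1]^d$. Every round of block $\kappa$ has context $c_\kappa$. Any leftover rounds have context $\theta:=c_{K+1}$ and arbitrary outcomes. The whole sequence is drawn independently of the learner.

Since $\mathbb E[c_{\kappa,j}^2]\le K\gamma^2/3=1/12$, Chebyshev's inequality gives $\Pr[M_{\kappa,j}=1]\ge2/3$.

**The test.** Because $\|\theta\|_\infty\le1$,

$$2dW\ge\sum_{t=1}^T\langle\theta-\xi_t,r_t\rangle.\tag{3}$$

Leftover rounds contribute zero. Consider a round $t$ in block $\kappa$. Given the first $\kappa$ blocks and the learner's coins, $r_t$ is fixed and $\theta$ has mean $c_{\kappa+1}$. Hence

$$\mathbb E\langle\theta-\xi_t,r_t\rangle=\frac\gamma2\Big(\mathbb E\langle M_\kappa\circ\mu_\kappa,y_t\rangle-\mathbb E\langle\mu_\kappa,M_\kappa\circ x_t\rangle\Big).$$

The first expectation equals $\frac13\sum_j\Pr[M_{\kappa,j}=1]$, which is at least $2d/9$.

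For the second, condition on the earlier blocks, but not on the learner's coins. This fixes $c_\kappa$ and $M_\kappa$. Then $M_\kappa\circ x_t$ is an $(\epsilon,\delta)$-private function of the outcomes of block $\kappa$ that precede round $t$. Only privacy of outcomes is used here. By Lemma 13 the second expectation is at most $d/9$.

Each of the $K\tau$ rounds thus contributes at least $\gamma d/18$ to the expectation of the right side of (3). Using $K\ge T/(2\tau)$,

$$\mathbb E[W]\ge\frac{K\tau\gamma}{36}=\frac{\tau\sqrt K}{72}\ge\frac{\sqrt{T\tau}}{102}.$$

Finally, $\tau\ge\frac{c_0}2\min\{T,D(d)\}$, and some fixed sequence attains at least the average. $\square$

## D Guarantees for Private Calibration

### D.1 Privacy guarantee for Algorithm 3

We show that it is $\epsilon$-private to publish every $z_t+n_t$ together with the first state of every window. Given its first state, each window depends only on its own outcomes. So it suffices to consider the window containing the changed outcome $y_s$, together with the first state of the next window.

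The two state trajectories agree up to round $s$, and then differ by at most $\eta$. The function $m$ is nondecreasing and $1$-Lipschitz. Each later update therefore multiplies the difference by a factor in $[1-\eta,1]$.

Within the window, the difference is thus a linear combination of indicators of suffixes, with coefficients of total absolute value at most $2\eta$. Each suffix is a disjoint union of at most $J$ dyadic intervals. So the difference can be absorbed by shifting $(\zeta_I)$ by at most $2\eta J$ in $\ell_1$ norm and shifting the final $\zeta'_t$ by at most $\eta$.

These shifts change the joint Laplace density by a factor of at most $e^{3\eta J/\lambda}=e^\epsilon$. $\square$

### D.2 Calibration guarantee for Algorithm 3

If $L>T$ there is nothing to prove, so assume $L\le T$. Then $J\le\log_2(2T)$, and the number $K$ of windows is at most $2T/L$. Let $\sigma^2=\mathbb E[n^2]=2J\lambda^2=18J^3/(\epsilon L)^2$. The choice of $L$ gives

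$$T\le L^2,\qquad T\sigma^2\le L,\qquad K\lambda^2\le1.\tag{4}$$

For a test $f$, put $\phi=f\circ\Pi$ and $\bar\phi(z)=\mathbb E[\phi(z+n)]$. Both functions are $1$-Lipschitz and bounded by $1$. To handle the supremum over $f$, we use

$$\phi(z)=f(0)+\int_0^1f'(s)\,\mathbf 1[z>s]\,ds,\qquad|f(0)|\le1,\quad|f'|\le1.\tag{5}$$

The same formula holds for $\bar\phi$, with $\Pr[z+n>s]$ in place of the indicator.

Write $r_t=y_t-m(z_t)$ and $e_t=m(z_t)-x_t$. Then $\sum_tf(x_t)(y_t-x_t)=S_1+S_2+S_3+S_4$, where

$$S_1=\sum_t\bar\phi(z_t)r_t,\qquad S_2=\sum_t\big(\phi(z_t+n_t)-\bar\phi(z_t)\big)r_t,$$

$$S_3=\sum_t\phi(z_t)e_t,\qquad S_4=\sum_t\big(\phi(z_t+n_t)-\phi(z_t)\big)e_t .$$

The next three lemmas bound these sums. Their bounds add up to $14L$, which proves Theorem 11.

**Lemma 14.** $\mathbb E[\sup_fS_1]\le7L$.

*Proof.* We first show that the state stays near $[0,1]$. If $w=z_t-1>0$, then

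$$w\,r_t\le w\,\mathbb E(|n|-w)_+\le\sigma^2/4.$$

The case $z_t<0$ is symmetric. So $(z_t-\Pi z_t)\,r_t\le\sigma^2/4$ always holds.

The function $V(z)=(z-\Pi z)^2$ satisfies $V(z+h)\le V(z)+2(z-\Pi z)h+h^2$. Apply this to each update and to each mean-zero variable $\zeta'_t$. By (4),

$$\mathbb E\,V(z_{T+1})\le T(\eta\sigma^2/2+\eta^2)+2K\lambda^2\le7/2.$$

Therefore $\mathbb E|z_{T+1}-z_1|\le5/2$.

Next, expand an antiderivative of $\bar\phi$ to second order along each step and telescope:

$$\eta S_1\le|z_{T+1}-z_1|+\frac{T\eta^2}2+\frac12\sum_t(\zeta'_t)^2-\sum_t\bar\phi(z_t^+)\zeta'_t .$$

The first three terms have expectation at most $5/2+1/2+1$. By (5), the last term is at most

$$\Big|\sum_t\zeta'_t\Big|+\int_0^1\Big|\sum_t\Pr_n[z_t^++n>s]\,\zeta'_t\Big|\,ds .$$

Each sum here is a martingale with second moment at most $2K\lambda^2\le2$. Hence $\eta\,\mathbb E[\sup_fS_1]\le4+2\sqrt2\le7$. $\square$

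For the remaining lemmas, condition on all the $\zeta'_t$. This fixes every $z_t$ and $r_t$, and leaves the law of the $\zeta_I$ unchanged.

**Lemma 15.** $\mathbb E[\sup_fS_2]\le3L$.

*Proof.* By (5) and the Cauchy–Schwarz inequality, $\sup_fS_2\le\|Q\|_{L^2(\mathbb R)}$, where

$$Q(s)=\sum_tr_t\big(\mathbf 1[z_t+n_t>s]-\Pr[z_t+n>s]\big).$$

Let $\chi=\chi(\omega)=1/(1+\lambda^2\omega^2)$ be the characteristic function of $\zeta_I$. The Fourier transform of $Q$ is

$$\frac1{i\omega}\sum_tr_te^{i\omega z_t}\big(e^{i\omega n_t}-\chi^J\big).$$

Give windows depth $1$ and singletons depth $J$. Suppose rounds $t$ and $t'$ share exactly $c$ dyadic intervals. These have depths $1,\dots,c$, and the covariance of $e^{i\omega n_t}$ and $e^{i\omega n_{t'}}$ is

$$\chi^{2(J-c)}-\chi^{2J}=(1-\chi^2)\sum_{I\ni t,t'}\chi^{2(J-\mathrm{depth}(I))}.$$

Put $P_I(\omega)=\sum_{t\in I}r_te^{i\omega z_t}$, discarding rounds beyond $T$ from each $I$. By Plancherel's theorem and $0<\chi\le1$,

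$$\mathbb E\|Q\|_{L^2}^2\le\sum_I\frac1{2\pi}\int\frac{1-\chi^2}{\omega^2}\,|P_I(\omega)|^2\,d\omega.\tag{6}$$

The weight in this integral satisfies $(1-\chi^2)/\omega^2\le\min\{2\lambda^2,\omega^{-2}\}$.

Inside a window, $z_{t+1}=z_t+\eta r_t$ with $|r_t|\le1$, so $P_I$ is a Riemann sum. For $I=\{a,\dots,a'\}$,

$$P_I(\omega)=\frac1\eta\int_{z_a}^{z_{a'}^+}e^{i\omega z}\,dz+E_I(\omega),\qquad|E_I(\omega)|\le|I|\min\{2,\eta|\omega|\}.$$

Bound $|P_I|^2$ by twice the sum of the squares of these two parts.

- For the integral part, use the weight $2\lambda^2$, Plancherel's theorem and $|z_{a'}^+-z_a|\le\eta|I|$. Its contribution to (6) is at most $4\lambda^2|I|/\eta$.
- For $E_I$, use the weight $\omega^{-2}$ and $\int\min\{4\omega^{-2},\eta^2\}\,d\omega=8\eta$. Its contribution is at most $3\eta|I|^2$.

Since $\sum_I|I|=JT$ and $\sum_I|I|^2\le2LT$, (4) gives

$$\mathbb E\|Q\|_{L^2}^2\le2\sigma^2TL+6T\le8L^2.\qquad\square$$

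**Lemma 16.** $\mathbb E[\sup_f(S_3+S_4)]\le4L$.

*Proof.* Each $e_t$ has mean zero and variance at most $\sigma^2$, and different windows are independent. So any sum $\sum_ta_te_t$ with fixed coefficients $a_t\in[0,1]$ has second moment at most $KL^2\sigma^2\le2L^2$. By (5), $\mathbb E[\sup_fS_3]\le2\sqrt2\,L$.

Also $S_4\le\sum_t|n_t||e_t|$, which has expectation at most $T\sigma^2\le L$. $\square$

### D.3 Lower bound for calibration

*Proof of the lower bound in Theorem 3.* Increasing $\epsilon$ only weakens the privacy requirement, and at $\epsilon=1/T$ the claimed bound is already $\Omega(T)$. So we may assume $\epsilon\ge1/T\ge\delta$. Put

$$\tau=\big\lfloor\min\{T,\max\{\sqrt T,(T/\epsilon^2)^{1/3}\}\}\big\rfloor,\qquad K=\lfloor T/\tau\rfloor,\qquad\gamma=\frac1{16\sqrt K}.$$

Let $\pi_0=1/2$. Call block $\kappa$ *active* if $|\pi_{\kappa-1}-1/2|\le1/8$. In an active block, let $\pi_\kappa=\pi_{\kappa-1}\pm\gamma$ with a fresh uniform sign. Otherwise let $\pi_\kappa=\pi_{\kappa-1}$. This martingale stays in $[1/4,3/4]$. By Chebyshev's inequality, each block is active with probability at least $3/4$.

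The $\tau$ outcomes of block $\kappa$ are independent Bernoulli variables with mean $\pi_\kappa$. Leftover rounds use the mean $\pi_K$.

The function $f(x)=\pi_K-x$ is an admissible test. For a round $t$ whose outcome has mean $\pi_\kappa$, average first over the later signs and then over $y_t$:

$$\mathbb E[(\pi_K-x_t)(y_t-x_t)]=\mathbb E[(\pi_\kappa-x_t)^2].\tag{7}$$

Condition on the earlier blocks, and suppose block $\kappa$ is active. Let $P_+$ and $P_-$ be the laws of $x_t$ under the two signs. We bound their total variation distance in two ways.

- The two outcome sequences can be coupled to differ in at most $2\gamma\tau$ places on average. Privacy then bounds the distance by $2\gamma\tau(\epsilon+\delta)\le4\gamma\epsilon\tau$.
- Each outcome contributes relative entropy at most $64\gamma^2/3$. Pinsker's inequality then bounds the distance by $4\gamma\sqrt\tau$.

The choice of $\tau$ gives $\min\{\epsilon^2\tau^2,\tau\}\le T/\tau\le2K$. So the distance is at most $1/2$.

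For every $x$, the average of $(\pi_{\kappa-1}+\gamma-x)^2$ and $(\pi_{\kappa-1}-\gamma-x)^2$ is at least $\gamma^2$. Integrating over the common part of $P_+$ and $P_-$ shows that the conditional expectation of $(\pi_\kappa-x_t)^2$ is at least $\gamma^2/2$.

Summing (7) over all rounds,

$$\mathbb E[\mathrm{smCE}(T)]\ge K\tau\cdot\frac34\cdot\frac{\gamma^2}2=\frac{3\tau}{2048}.$$

The outcomes were drawn independently of the forecaster, so some fixed sequence attains this bound. $\square$
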